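\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{informal}[theorem]{Informal Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}

\title{The Uniformly Random Bracket:\\ Approximately Strategyproof Tournaments under Correlated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much colluding teams can gain under a tournament rule that must select an undefeated team whenever there is one (a Condorcet-consistent rule). Ding and Weinberg showed that if matches are independent, and each is within $\eps$ of a fair coin, the optimal guarantee against a pair fixing its match is $\eps/3+2\eps^2/3$. They asked what happens when the matches are correlated, and when the manipulation is correlated with them.

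We answer both questions for priors under which each match is within $\eps$ of fair \emph{conditioned on all the others}. Our rule plays a knockout on a uniformly random binary tree. A pair that sees the bracket and decides live how to fix its match gains at most $\eps/3+2\eps^2/3$. A pair that knows every result, past and future, gains at most $\frac{1+2\eps}{12(1-\eps)}$, and at most $\frac1{12}+\eps^2$ if the matches are independent. For every $\eps$, all three bounds are optimal among Condorcet-consistent rules, in the worst case over the number of teams.

The same rule resists colluders who also throw matches to outsiders. A pair then gains at most $1/3$ on any tournament, and a live coalition of \emph{any size} gains at most $10\eps$ under the priors above. In contrast, for every $\eps>0$, large coalitions can gain arbitrarily close to $1$ in the usual randomly seeded balanced bracket.
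\end{abstract}

\section{Introduction}
A tournament rule chooses a champion from the results of pairwise matches among $n$ teams. It is \emph{Condorcet-consistent} if a team that beats all others is always chosen. Under every such rule, two teams can sometimes raise the probability that one of them is champion by fixing the match between them~\cite{APT09,AK10}. The designer can only limit the gain. In the worst case the optimal limit is $1/3$, and Randomized Single Elimination Bracket (RSEB), a balanced knockout with random seeding, attains it~\cite{SSW17}.

The worst case assumes that nothing about the matches is uncertain. Ding and Weinberg~\cite{DW21} instead let every match be an independent coin with bias at most $\eps$. The optimal guarantee drops to $\eps/3+2\eps^2/3$, and is attained by RSEB and by their Randomized Death Match (RDM).

Independence is a strong assumption, since a team's results are linked through its form, its injuries and its style. It also suppresses a modeling question. Once results are correlated, early matches carry information about later ones, and it matters what the colluders know when they act. Ding and Weinberg leave open both the analysis of correlated priors and the treatment of manipulations that are correlated with other results.

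\subsection{Our Results: Correlated Tournaments}
Call a prior \emph{conditionally $\eps$-bounded} if no team wins any match with probability above $1/2+\eps$, even after conditioning on all other matches. Subject to this, the correlations are arbitrary.\footnote{Bounding only the marginals is not enough. The uniform distribution over the two cyclic tournaments on three teams has all marginals $1/2$. Yet under any Condorcet-consistent rule, some pair gains $1/6$ by committing in advance to reverse its match in the first cycle.}

We consider two levels of information. \emph{Live} colluders see the whole bracket and the results so far, and are also told the result of every match between two outsiders. Colluders with \emph{hindsight} know the bracket and the honest result of every match, including their own future matches.

All our upper bounds concern one rule, the \emph{Uniformly Random Bracket} (URB). It randomizes the shape of the bracket along with the seeding, by playing a knockout on a uniformly random binary tree whose leaves are the teams. It is Condorcet-consistent, uses $n-1$ matches, and depends on neither $\eps$ nor the prior.

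\begin{informal}[See Theorems~\ref{thm:live},~\ref{thm:hind},~\ref{thm:indep} and Lemma~\ref{lem:lb}]
For every $\eps\in[0,1/2]$, a pair that fixes its own match gains at most the following under URB.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|cc}
 & \text{live} & \text{hindsight}\\ \hline
\text{independent $\eps$-bounded priors} & \frac{\eps}{3}+\frac{2\eps^2}{3} & \frac1{12}+\eps^2\\
\text{conditionally $\eps$-bounded priors} & \frac{\eps}{3}+\frac{2\eps^2}{3} & \frac{1+2\eps}{12(1-\eps)}
\end{array}
\]
No Condorcet-consistent rule improves any entry, even on three teams.
\end{informal}

The value of the upper left entry is the main result of~\cite{DW21}, and the other three are new. So correlation does not worsen the optimal guarantee against live colluders. Against colluders with hindsight, it strictly worsens it for every $\eps\in(0,1/2)$.

The standard model lets colluders alter only the matches among themselves. But a team can also lose on purpose to an outsider, in order to hand its partner an easier opponent. URB withstands this too, and it withstands large coalitions.

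\begin{informal}[See Theorems~\ref{thm:throw},~\ref{thm:large} and Proposition~\ref{prop:rseb}]
Suppose colluders may also throw matches to outsiders. Under URB, a pair with hindsight gains at most $1/3$ on every tournament, which is optimal. A live coalition of any size gains at most $\min\{10\eps,\frac34+\frac\eps2\}$ on conditionally $\eps$-bounded priors. Under RSEB, for every $\eps>0$, large coalitions can gain arbitrarily close to $1$, even with independent matches and without throwing to outsiders.
\end{informal}

\subsection{Technical Highlights}
Following~\cite{DW21}, we view a knockout through the \emph{gauntlet} of opponents that a team must beat. A pair $u,v$ has three gauntlets: one that $u$ runs before the two can meet, one that $v$ runs, and one that the survivor runs afterwards. In a balanced bracket the third looks nothing like the first two. In URB \emph{the three gauntlets are exchangeable} (Lemma~\ref{lem:gauntlet}).

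This already explains the constant $1/3$. If $u$ would honestly beat $v$, fixing the match helps only when $u$ survives its own gauntlet and would fail the common one. Whichever of three gauntlets $u$ can survive, this holds for at most two of their six orderings.

The recursive analysis in~\cite{DW21} relies on independence. Our symmetry is a property of the bracket alone, so it holds for each realization of the matches. It gives a closed formula for the value of a fix (Lemma~\ref{lem:fixable}), and the prior enters only afterwards. For live colluders, we group brackets so that their gains telescope. For hindsight, we show that every outcome on which a fix is valuable has many neighbors on which it is not.

\subsection{Further Related Work}
The model originates in~\cite{APT09,AK10}. The proof of the $1/3$ bound in~\cite{SSW17} swaps subtrees to map each bad bracket to two good ones, and our symmetry is in the same spirit. That paper also observes that worst-case bounds hold under arbitrary priors, but this gives no improvement as $\eps$ shrinks. Ding and Weinberg remark that, for independent matches, their analysis allows the fix to be chosen when the match is played.

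Larger coalitions are studied in the worst case in~\cite{SWZZ20,DiW22,MSS24}, multiple prizes in~\cite{DFR22}, and other measures of gain in~\cite{PSX24,DLW26}. The computational problem facing a coalition that throws matches in a given bracket is studied in~\cite{RW09,CMZ24}. Our priors are the strong form~\cite{RVW04} of Santha--Vazirani sources~\cite{SV86}. Uniform binary trees and their decomposition along paths are classical, and the sampler we use is R\'emy's~\cite{Rem85}. Our lower bound for RSEB uses the oscillation of balanced random trees on cyclic tournaments, which was exploited for a different purpose in~\cite{FPS11}.

\subsection{Roadmap}
Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:urb} defines URB and the manipulations. Section~\ref{sec:frame} proves the gauntlet symmetry. Section~\ref{sec:warm} treats deterministic tournaments, Section~\ref{sec:main} proves our main results, and Section~\ref{sec:large} treats large coalitions. Section~\ref{sec:concl} lists open problems.

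\section{Preliminaries}\label{sec:prelim}
\subsection{Tournament Rule Basics}
A \emph{deterministic tournament} specifies a winner for each pair of teams. A \emph{tournament rule} maps it to a distribution over champions. The rule is \emph{Condorcet-consistent} if a team that beats all others is champion with probability $1$. Given a coalition $S$, we call its teams \emph{members} and the rest \emph{outsiders}. The \emph{gain} of a manipulation is the probability that the champion is a member under that manipulation, minus the same probability under honest play.

\subsection{Correlated Probabilistic Tournaments}
Throughout, $\eps\in[0,1/2]$ and
\[
p:=\tfrac12+\eps,\qquad q:=\tfrac12-\eps,\qquad \delta:=p-q=2\eps,\qquad D_j:=p^j-q^j .
\]
Thus $\eps/3+2\eps^2/3=p\delta/3$. For $j\ge1$ we have $D_j-D_{j+1}=pqD_{j-1}$ and $D_{j+1}-pD_j=\delta q^j$. Hence
\begin{equation}\label{eq:D}
pD_j\le D_{j+1}\le D_j\le\delta,\qquad D_3=\delta(1-pq),\qquad D_4=\delta(1-2pq).
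\end{equation}

\begin{definition}[Conditionally $\eps$-Bounded]
A \emph{prior} is a distribution over deterministic tournaments. It is \emph{conditionally $\eps$-bounded} if, conditioned on any positive-probability outcome of all other matches, each team in a match wins it with probability in $[q,p]$. We write $\mathcal C^\eps$ for the set of these priors, and $\mathcal T^\eps\subseteq\mathcal C^\eps$ for those with independent matches.
\end{definition}

\begin{lemma}\label{lem:basic}
Take a prior in $\mathcal C^\eps$ and a set $J$ of $j$ matches, and condition on a positive-probability event determined by the matches outside $J$. Then each outcome of $J$ has probability in $[q^j,p^j]$. Moreover, if two outcomes of $J$ differ in one match, each is at least $q/p$ times as likely as the other.
\end{lemma}
\begin{proof}
By averaging, each result of a match has probability in $[q,p]$ given any event determined by other matches. This gives the second claim, and the chain rule gives the first.
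\end{proof}

\section{The Uniformly Random Bracket}\label{sec:urb}
A \emph{bracket} is a rooted tree in which every internal node has two unordered children and the leaves are the teams. Each team wins its own leaf. The winners of two sibling nodes play to decide who wins the parent, and the winner of the root is champion. The root has depth $0$.

\begin{definition}[Uniformly Random Bracket]
URB draws a bracket uniformly from all brackets on the $n$ teams, independently of the match results, and selects its champion.
\end{definition}

To sample the bracket, add the teams one at a time~\cite{Rem85}. For each new team, pick a uniformly random existing node, insert a new node directly above it, and make the new team its sibling. Every bracket arises from exactly one sequence of choices, so there are $1\cdot3\cdots(2n-3)$ brackets and the result is uniform. URB is anonymous and Condorcet-consistent. It is also monotone, because a team that loses a played match is out.

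\begin{definition}[Manipulations]
A coalition \emph{fixes} a match between two members by choosing its winner. It \emph{throws} a match between a member and an outsider by letting the outsider win. The manipulation is
\begin{itemize}
\item \emph{in advance} if these decisions are independent of the results and of the rule's randomness;
\item \emph{live} if the decision for each match is made just before it is played, and depends only on the bracket, the results of the matches already played, and the results of all matches between two outsiders;
\item \emph{in hindsight} if the decisions may depend on the entire deterministic tournament and, for a rule that draws a bracket, on the bracket.
\end{itemize}
Throwing is allowed only where we say so.
\end{definition}

Each kind of manipulation includes the previous one. Private randomness does not help the colluders, since we can condition on it.

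\section{Key Framework}\label{sec:frame}
Fix a pair $S=\{u,v\}$, and let $w$ be the lowest common ancestor of $u$ and $v$ in the bracket. Deleting the paths from $u$ and $v$ to the root leaves a set $F$ of smaller brackets, whose leaves partition the outsiders. Call their winners the \emph{challengers}. Let $G$ be the set of challengers and $m:=|G|$. The set $G$ depends only on $F$ and on matches between outsiders, so no manipulation by $S$ changes it.

\begin{definition}[Gauntlets]
Let $A$ list, from bottom to top, the challengers whose brackets are attached between $u$ and $w$. Let $B$ list those attached between $v$ and $w$, and $C$ those attached above $w$. These possibly empty lists are the \emph{gauntlets}, and $(A,B,C)$ is the \emph{arrangement}.
\end{definition}

\begin{lemma}\label{lem:gauntlet}
Under URB, conditioned on $F$ and on all match results, the arrangement is uniform over the $(m+2)!/2$ ways to distribute $G$ into three ordered lists.
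\end{lemma}
\begin{proof}
A bracket is determined by $F$ and by the three lists in which the elements of $F$ are attached. Conversely, every distribution of $F$ into three ordered lists describes a bracket. The bracket is uniform and independent of the results.
\end{proof}

An arrangement is just an ordering of the challengers and two identical dividers. So its distribution is invariant under permuting the three lists, and its restriction to any subset of $G$ is again uniform. Also, $(|A|,|B|,|C|)$ is uniform over its $\binom{m+2}{2}$ possible values.

\emph{In all upper bounds for pairs, we condition on $F$ and on the matches between outsiders.} Two independent objects remain. One is the arrangement. The other is the \emph{state}, meaning the honest results of the $(u,v)$ match and of the $2m$ matches between $S$ and $G$. For priors in $\mathcal C^\eps$, Lemma~\ref{lem:basic} applies to the state.

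Given a state, call the honest winner and loser of the $(u,v)$ match simply the \emph{winner} and the \emph{loser}. Let $a$ count the challengers who beat only the winner, $b$ those who beat only the loser, and $c$ those who beat both. An arrangement is \emph{fixable} if the honest champion is an outsider, but reversing the $(u,v)$ match makes a member champion. The best gain from fixing in hindsight is the probability that the arrangement is fixable.

\begin{lemma}\label{lem:fixable}
Given the state, the arrangement is fixable with probability $0$ if $c\ge1$, and otherwise with probability
\[
f(a,b):=\frac{2a\cdot a!\,b!}{(a+b+2)!}.
\]
We have $f(a,0)\le\frac13$ and $f(1,1)=\frac1{12}$, and $f(a,b)\le\frac1{15}$ for all other $a,b\ge1$.
\end{lemma}
\begin{proof}
Say $u$ is the winner. The arrangement is fixable exactly when $u$ beats all of $A$, $v$ beats all of $B$ and $C$, and $u$ loses to someone in $C$. This is impossible if $c\ge1$.

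Otherwise, restrict the arrangement to the $a+b$ challengers who beat a member. Those who beat $v$ must make up $A$, in one of $b!$ orders. Those who beat $u$ must make up $B$ and a nonempty $C$, in one of $a\cdot a!$ ways. Dividing by $(a+b+2)!/2$ gives the formula.

Next, $f(a,0)=\frac{2a}{(a+1)(a+2)}\le\frac13$ because $(a-1)(a-2)\ge0$. Finally, $f$ is nonincreasing in $b$, $f(1,2)=\frac1{30}$, and $f(a,1)=\frac{2a}{(a+1)(a+2)(a+3)}$ takes the decreasing values $\frac1{12},\frac1{15},\frac1{20},\dots$
\end{proof}

Call a state \emph{pure} if $a\ge1$ and $b=c=0$, and \emph{mixed} if $a,b\ge1$ and $c=0$. Let $h$ equal $1$ on pure states, $1/4$ on mixed states, and $0$ on all others.

\begin{corollary}\label{cor:h}
Fixing in hindsight gains at most $\E[h]/3$. For priors in $\mathcal C^\eps$, we have $\E[h]\le(p+3p^m)/4$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:fixable}. For the second, condition on the $(u,v)$ match and on the winner's results against $G$. If the winner beats all of $G$, then $h=0$. Otherwise pick a challenger $x$ who beats the winner. Then
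\[
h\le\tfrac14\,\mathbf 1[\text{the loser beats }x]+\tfrac34\,\mathbf 1[\text{the loser beats all of }G],
\]
and Lemma~\ref{lem:basic} gives the bound.
\end{proof}

\section{Warmup: Deterministic Tournaments with Thrown Matches}\label{sec:warm}
Lemma~\ref{lem:fixable} shows that fixing gains at most $1/3$, which is optimal~\cite{SSW17}. Throwing creates new opportunities. A member who is going to lose in its gauntlet anyway can choose to lose earlier, and so change who comes out to face its partner. The bound survives this.

\begin{theorem}\label{thm:throw}
Under URB, on every deterministic tournament, a pair that may fix and throw matches in hindsight gains at most $1/3$.
\end{theorem}
\begin{proof}
Say $u$ beats $v$. Consider an arrangement in which the honest champion is an outsider, but some manipulation makes $y\in\{u,v\}$ champion. Then $y$ beats everyone in its own gauntlet and in $C$. If its partner also beats everyone in its own gauntlet, the arrangement is fixable. Otherwise call the arrangement \emph{$y$-throwable}.

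In a $v$-throwable arrangement, $u$ loses within $A$, and the challenger who honestly comes out of $A$ beats $v$. All $k:=b+c\ge1$ challengers who beat $v$ lie in $A$. This last event has probability $1/\binom{k+2}{2}$.

When $k=1$ we need a better bound. Let $x$ be the challenger who beats $v$, and suppose $j$ challengers beat $x$. Since $x$ honestly comes out of $A$, none of these $j$ follows $x$ in $A$. Some throw prevents $x$ from coming out, and a throw only makes $u$ leave sooner, so one of the $j$ precedes $x$ in $A$. Restricting the arrangement to these $j+1$ teams, the probability is at most
\[
\frac{(j+2)!/2-(j+1)!}{(j+3)!/2}=\frac{j}{(j+2)(j+3)}\le\frac1{10}.
\]
So the arrangement is $v$-throwable with probability at most $\frac16$ if $b+c=2$, and at most $\frac1{10}$ otherwise. The same holds for $u$-throwable arrangements, with $a+c$ in place of $b+c$. We now add the three probabilities.
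\begin{itemize}
\item If $c\ge1$, nothing is fixable, and the total is at most $\frac16+\frac16$.
\item If $c=0$ and $ab=0$, nothing is throwable, and the total is at most $\frac13$.
\item If $c=0$ and $a=b=1$, the total is at most $\frac1{12}+\frac1{10}+\frac1{10}<\frac13$.
\item If $c=0$ and $a=b=2$, a $v$-throwable arrangement has both challengers who beat $v$ in $A$, and the later of them is preceded in $A$ by a challenger who beats $u$. This has probability $\frac16(1-\frac35\cdot\frac46)=\frac1{10}$. By symmetry the total is at most $\frac1{15}+\frac2{10}<\frac13$.
\item In all other cases the total is at most $\frac1{15}+\frac1{10}+\frac16=\frac13$.\qedhere
\end{itemize}
\end{proof}

\section{Optimal Bounds for Correlated Probabilistic Tournaments}\label{sec:main}
We start with the lower bounds, all of which use three teams. They do not require the colluders to see the rule's randomness.

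\begin{lemma}\label{lem:lb}
Under every Condorcet-consistent rule on three teams, some pair gains at least
\begin{enumerate}
\item $\eps/3+2\eps^2/3$ by fixing in advance, for some prior in $\mathcal T^\eps$;
\item $\frac1{12}+\eps^2$ by fixing in hindsight, for some prior in $\mathcal T^\eps$;
\item $\frac{1+2\eps}{12(1-\eps)}$ by fixing in hindsight, for some prior in $\mathcal C^\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is~\cite[Lemma 6.1]{DW21}. For the others, let each pair reverse its match exactly when the tournament is a cycle. This makes a member undefeated, so on a cycle the pair gains the third team's winning probability. The gains of the three pairs therefore sum to the probability of a cycle.

If each match independently follows a fixed cycle with probability $p$, a cycle has probability $p^3+q^3=\frac14+3\eps^2$. Alternatively, give weight $p$ to each of the two cycles and weight $q$ to each of the six other tournaments, and normalize. This prior is in $\mathcal C^\eps$, and a cycle has probability $\frac{p}{p+3q}=\frac{1+2\eps}{4(1-\eps)}$.
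\end{proof}

\subsection{Live Manipulations}
\begin{theorem}\label{thm:live}
Under URB, for every prior in $\mathcal C^\eps$, a pair that fixes its match live gains at most $\eps/3+2\eps^2/3$.
\end{theorem}
\begin{proof}
Let $z$ indicate that $u$ honestly beats $v$, and let $s:=\Pr[z=1]\in[q,p]$. For $X\subseteq G$, let $u_X$ indicate that $u$ beats all of $X$, and define $v_X$ likewise. Put
\[
t(A,B,C):=u_Av_B(v_C-u_C).
\]
If $u$ and $v$ meet, they have won all their earlier matches. Their decision therefore depends only on the arrangement and on what we have already conditioned on. Advancing $v$ changes the indicator that a member is champion by $zt$, and advancing $u$ changes it by $-(1-z)t$. So the gain is at most the average, over arrangements, of
\[
\val(A,B,C):=\max\{0,\ \E[zt],\ -\E[(1-z)t]\},
\]
where the expectations are over the state. We must show that this average is at most $p\delta/3$. It is zero if $m=0$. Conditioning on the matches that do not involve $C$, Lemma~\ref{lem:basic} gives
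\begin{equation}\label{eq:single}
\E[zt]\le s\,p^{|A|+|B|}D_{|C|},\qquad -\E[(1-z)t]\le(1-s)\,p^{|A|+|B|}D_{|C|}.
\end{equation}

\medskip\noindent\textbf{Case One: $1\le m\le4$.}
Let $\Sigma$ be the sum of $\val$ over the six orderings of the three gauntlets. By Lemma~\ref{lem:gauntlet}, it suffices to show that $\Sigma$ averages to at most $2p\delta$. Orderings with $C$ empty contribute nothing.

If one gauntlet is nonempty, then $\Sigma\le2pD_m$ by~\eqref{eq:single}.

Suppose exactly two gauntlets $X,Y$ are nonempty. The four contributing orderings form two couples that telescope:
\[
t(Y,\emptyset,X)+t(\emptyset,X,Y)=u_Y(v_X-u_X)+v_X(v_Y-u_Y)=v_G-u_G,
\]
and likewise with $X$ and $Y$ exchanged. If the best decisions in a couple advance the same team, the couple's values sum to at most $pD_m$ by Lemma~\ref{lem:basic}. Otherwise each of the two bounds in~\eqref{eq:single} is used at most once, and the values sum to at most
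\[
\big(s+(1-s)\big)\max_{1\le j\le m-1}p^{m-j}D_j=pD_{m-1},
\]
where the equality uses~\eqref{eq:D}. Since $D_m\le D_{m-1}$, we get $\Sigma\le2pD_{m-1}$.

Suppose all three gauntlets are nonempty. Then~\eqref{eq:single} gives $\Sigma\le6p^3\delta$. We also have
\begin{align*}
\val(A,B,C)&\le\E[z\,u_A(1-u_C)\,v_Bv_C]+\E[(1-z)\,v_B(1-v_C)\,u_Au_C]\\
&\le p^2\,\E[z\,u_A(1-u_C)+(1-z)\,v_B(1-v_C)].
\end{align*}
In every state, at most two orderings have $u_A(1-u_C)=1$, and at most two have $v_B(1-v_C)=1$. Hence $\Sigma\le2p^2$ as well. If $p\delta\le\frac13$, then $3p^2=3p\delta+3pq\le1+3pq$. If $p\delta\ge\frac13$, then $p=\delta+q\le\delta(1+3pq)$. So one of our two bounds always gives $\Sigma\le2p\delta(1+3pq)$.

Of the equally likely length triples, $3$ have one nonzero entry, $3(m-1)$ have two, and $\binom{m-1}{2}$ have three. For $m\le2$ we always have $\Sigma\le2p\delta$. For $m=3$ and $m=4$, by~\eqref{eq:D}, the average of $\Sigma$ is at most $2p\delta$ times
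\[
\frac{3(1-pq)+6+(1+3pq)}{10}=1\qquad\text{and}\qquad\frac{3(1-2pq)+9(1-pq)+3(1+3pq)}{15}\le1,
\]
respectively.

\medskip\noindent\textbf{Case Two: $m\ge5$ and $\eps\le1/4$.}
Generate the arrangement from a uniform ordering $x_1,\dots,x_m$ of $G$ and a uniform pair $0\le i\le j\le m$. The first $i$ challengers form $A$, the next $j-i$ form $C$, and the rest form $B$. Fix the ordering, and let $Q_i$ indicate that $u$ beats $x_1,\dots,x_i$ and $v$ beats $x_{i+1},\dots,x_m$. Then $t=Q_i-Q_j$, so $\val$ is at most the expectation over $z$ of $\big|\E[Q_i\mid z]-\E[Q_j\mid z]\big|$.

For each value of $z$, the $m+1$ numbers $\E[Q_i\mid z]$ lie in $[q^m,p^m]$. By convexity, the sum of their pairwise distances is largest when each is at an endpoint, so it is at most $(m+1)^2D_m/4$. Dividing by $\binom{m+2}{2}$, the gain is at most
\[
\frac{D_m}{2}\le\frac{D_5}{2}=\frac\delta2\left(\frac5{16}+\frac52\eps^2+\eps^4\right)\le\frac\delta2\left(\frac13+\frac23\eps\right)=\frac{p\delta}{3}.
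\]
The last inequality uses $\frac52\eps+\eps^3\le\frac{41}{64}<\frac23$.

\medskip\noindent\textbf{Case Three: $m\ge5$ and $\eps\ge1/4$.}
By Corollary~\ref{cor:h}, even hindsight gains at most $\frac p3\cdot\frac{1+3p^4}{4}$. The convex function $\frac{1+3p^4}{4}$ is at most $2p-1=\delta$ at $p=\frac34$ and at $p=1$, and hence between them.
\end{proof}

The theorem also covers inside information. Suppose the pair receives a signal before the draw, and its posterior is always in $\mathcal C^\eps$. Applying the theorem to each posterior gives the same bound. This is one way to make precise the suggestion in~\cite{DW21} of manipulations that are no more correlated than the tournament itself.

\subsection{Manipulations in Hindsight}
\begin{theorem}\label{thm:hind}
Under URB, for every prior in $\mathcal C^\eps$, a pair that fixes its match in hindsight gains at most $\frac{1+2\eps}{12(1-\eps)}$.
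\end{theorem}
\begin{proof}
Call two states \emph{neighbors} if they differ in one match. We let each state $\omega$ send a total charge of $3h(\omega)$ to its neighbors, so that each state $\omega'$ receives at most $1-h(\omega')$.
\begin{enumerate}
\item Each pure state sends $1$ to the neighbor with the $(u,v)$ match reversed.
\item For each challenger who beats only the winner, there is a neighbor in which it beats both members. A pure state with $a\ge2$ sends $1$ to each of two such neighbors. A pure state with $a=1$ sends $1$ to the only such neighbor. A mixed state sends $3/4$ to one such neighbor.
\item A pure state with $a=1$ sends $1/m$ to each of $m$ further neighbors. In one of them, the challenger who beat the winner now loses to it. In each of the other $m-1$, one of the remaining challengers now beats the loser.
\end{enumerate}
Pure states send $3$ in total and mixed states send $3/4$, as required.

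The recipients fall into four disjoint classes. A recipient in step 1 has $a=c=0$ and $b\ge1$, so $h=0$, and it has one sender. A recipient in step 2 has $c=1$, so $h=0$. It also has one sender, found by reversing the loser's match against the unique challenger who beats both members. A recipient in step 3 with $a=b=c=0$ has $h=0$ and receives $1/m$ from each of $m$ senders. Any other recipient in step 3 has $a=b=1$ and $c=0$, so $h=1/4$ and $m\ge2$. It has one sender and receives $1/m\le3/4$.

By Lemma~\ref{lem:basic}, every recipient is at least $q/p$ times as likely as its sender. Weighting each charge by the probability of its recipient gives $\E[1-h]\ge3(q/p)\,\E[h]$. Hence $\E[h]\le\frac{p}{p+3q}=\frac{1+2\eps}{4(1-\eps)}$, and Corollary~\ref{cor:h} finishes the proof.
\end{proof}

For independent matches, $\E[h]$ is an explicit polynomial. Maximizing it, which we do in Appendix~\ref{app}, gives the last entry of the table.

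\begin{theorem}\label{thm:indep}
Under URB, for every prior in $\mathcal T^\eps$, a pair that fixes its match in hindsight gains at most $\frac1{12}+\eps^2$.
\end{theorem}

The three bounds persist when the runner-up, the semifinalists, and so on are also paid.

\begin{corollary}
Let $1\ge\pi_0\ge\pi_1\ge\dots\ge\pi_n=0$, and pay $\pi_d$ to each team whose highest won node has depth $d$. Then Theorems~\ref{thm:live},~\ref{thm:hind} and~\ref{thm:indep} also bound the pair's gain in expected total payment.
\end{corollary}
\begin{proof}
The payments are a combination, with nonnegative weights $\pi_d-\pi_{d+1}$ summing to at most $1$, of the schemes that pay $1$ for winning some node of depth at most $d$. Fix $d$. If the lowest common ancestor of $u$ and $v$ has depth less than $d$, the fix changes neither payment. Otherwise the pair is paid $1$ exactly when a member wins the sub-bracket rooted at their common ancestor of depth $d$. Given its set of teams and the rest of the bracket, this sub-bracket is uniform. After conditioning also on the matches between outsiders, the theorems apply to it.
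\end{proof}

\section{Coalitions of Any Size}\label{sec:large}
Against large coalitions we use a different property of URB, namely that it has few nodes near the root.

\begin{lemma}\label{lem:depth}
For every $n$ and $d$, the expected number of nodes of depth $d$ in URB is at most $d+1$.
\end{lemma}
\begin{proof}
We use induction on $n$. The cases $n=1$ and $d=0$ are clear. Let $N_d$ and $N'_d$ be the expectations for $n$ and $n+1$ teams. The sampler picks one of $2n-1$ nodes. A node of depth $d$ moves down one level if it or one of its $d$ ancestors is picked. The two new nodes appear at the depth of the picked node and one level below. Hence
\[
N'_d=\Big(1-\frac{d}{2n-1}\Big)N_d+\frac{d+1}{2n-1}\,N_{d-1}.
\]
For $1\le d\le2n-1$ this is at most $d+1$ by induction. For larger $d$ it is zero.
\end{proof}

\begin{theorem}\label{thm:large}
Under URB, for every prior in $\mathcal C^\eps$, a coalition of any size that fixes and throws matches live gains at most $\min\{10\eps,\frac34+\frac\eps2\}$.
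\end{theorem}
\begin{proof}
Fix the bracket. At any moment of play, let $\Phi_\theta$ be the probability that a member would become champion if each remaining match between a member and an outsider went to the member independently with probability $\theta$. It is computed up the tree. A decided node has value $1$ if a member won it and $0$ otherwise. An undecided node whose children have values $x,y$ has value
\[
\phi_\theta(x,y)=xy+\theta(x+y-2xy).
\]
For $\theta\in[q,p]$, the derivatives of $\phi_\theta$ in $x$ and in $y$ lie in $[q,p]$, and its derivative in $\theta$ lies in $[0,1]$.

A match between two members or two outsiders does not change $\Phi_\theta$. In any other match, given the past and the matches between outsiders, the member wins with probability at most $p$ under any live manipulation, and at least $q$ under honest play. So $\Phi_p$ is a supermartingale under manipulation, and $\Phi_q$ is a submartingale under honest play. The gain is therefore at most the initial value of $\Phi_p-\Phi_q$.

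At each internal node, the gap between the two values is at most $\delta$ plus $p$ times the sum of the gaps at its children. So the gap at the root is at most $\delta\sum_x p^{\operatorname{depth}(x)}$, summed over internal nodes $x$. Each internal node of depth $d$ has two children of depth $d+1$. By Lemma~\ref{lem:depth}, for $\eps\le1/10$ the expected gain is at most
\[
\delta\sum_{d\ge0}\frac{d+2}{2}\,p^d=\eps\cdot\frac{1+q}{q^2}\le10\eps .
\]
For larger $\eps$ the bound $10\eps$ is trivial.

For the other bound, assume $n\ge3$, since otherwise there is no gain. Some leaf is a child of the root with probability $\frac{n}{2n-3}\ge\frac12$. If that team is a member, honest play succeeds with probability at least $q$. If it is an outsider, a live manipulation succeeds with probability at most $p$. Such brackets allow a gain of at most $p$, so the overall gain is at most $(1+p)/2=\frac34+\frac\eps2$.
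\end{proof}

By Lemma~\ref{lem:lb}, the linear dependence on $\eps$ is optimal. Balanced brackets have no such guarantee, because they amplify a small bias in every round.

\begin{proposition}\label{prop:rseb}
For all $\eps\in(0,1/2]$ and $\gamma>0$, there are a prior in $\mathcal T^\eps$ and a coalition that gains at least $1-3\gamma$ under RSEB by fixing its internal matches in advance.
\end{proposition}
\begin{proof}
Take $2^H$ teams, so that RSEB seeds them uniformly in a complete binary tree of height $H$. Independently give each team type $X$, $Y$ or $O$ with probabilities $\frac12$, $\frac12-\eta$ and $\eta$, where $0<\eta<\frac1{10}$. Types $X$ and $Y$ form the coalition. Matches within a type are fair, while $X$ beats $O$, $O$ beats $Y$, and $Y$ beats $X$, each with probability $p$. The manipulation makes $X$ always beat $Y$. It suffices to bound the gain on average over the types.

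Let $\psi(x):=x(1+\delta(1-x))$. This function is increasing on $[0,1]$, and its iterates tend to $1$ from any positive starting point. Choose $K$ so that the $K$-th iterate from $\frac1{10}$ is at least $1-\gamma$. Let $(x_t,y_t,o_t)$ be the distribution of the type that wins a node of height $t$. Under manipulation $x_{t+1}\ge\psi(x_t)$, so $x_H\ge1-\gamma$ whenever $H\ge K$.

Under honest play,
\[
x_{t+1}=x_t\big(1+\delta(o_t-y_t)\big),\qquad o_{t+1}=o_t\big(1+\delta(y_t-x_t)\big).
\]
Let $\tau$ be the first $t$ with $o_t\ge\frac1{10}$. For $t<\tau$, induction gives $x_t\le\frac12$, $y_t\ge\frac25$ and $x_{t+1}\le(1-\frac{3\delta}{10})x_t$. So $\tau$ is finite, since otherwise $x_t\to0$ and $o_t$ would eventually grow geometrically. Each probability at most doubles in a step. Hence $\tau\to\infty$ and $x_\tau\to0$ as $\eta\to0$.

For the next $K$ steps we have $x_t\le2^Kx_\tau$ and $o_{t+1}\ge\psi(o_t)-2x_t$. By continuity of $\psi$, this gives $o_{\tau+K}\ge1-2\gamma$ once $\eta$ is small enough. Take $H=\tau+K$. The coalition wins with probability at most $2\gamma$ honestly, and at least $1-\gamma$ after manipulating.
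\end{proof}

\section{Conclusion and Open Problems}\label{sec:concl}
Randomizing the shape of a knockout makes the three gauntlets of every pair exchangeable. The resulting rule is optimal against a pair fixing its match for every $\eps$, with independent or conditionally bounded priors, and whether the pair acts live or in hindsight.

Three questions remain. First, does the exact bound of Theorem~\ref{thm:live} hold when the pair may also throw matches? We have shown this for $\eps\in\{0,1/2\}$, and up to a constant factor in between. Second, are RDM and RSEB also optimal for pairs under correlated priors? Third, URB is symmetric before the draw but very uneven after it, since some team goes straight to the final at least half the time. Proposition~\ref{prop:rseb} shows that the fully balanced bracket fails against large coalitions. How balanced can a random bracket be while holding every coalition to a gain of $O(\eps)$?

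\appendix
\section{Omitted Proof from Section~\ref{sec:main}}\label{app}
\begin{proof}[Proof of Theorem~\ref{thm:indep}]
By Corollary~\ref{cor:h}, it suffices to show that $\E[h]\le p^3+q^3=\frac14+3\eps^2$. Write $\sigma:=4(p^3+q^3-\E[h])$. If $m=0$, then $h=0$. If $m\ge4$, the same corollary gives
\[
\sigma\ge4(p^3+q^3)-p-3p^4=q(1-6q+12q^2-3q^3)\ge q(1-3q)^2\ge0 .
\]

Now let $1\le m\le3$. Let $s$ be the probability that $u$ beats $v$. Let $\alpha_x$ and $\beta_x$ be the probabilities that $u$ and $v$, respectively, beat challenger $x$. Put
\[
U:=\prod_{x\in G}\alpha_x,\qquad V:=\prod_{x\in G}\beta_x,\qquad W:=\prod_{x\in G}(\alpha_x+\beta_x-\alpha_x\beta_x).
\]
The state is pure with probability $sV(1-U)+(1-s)U(1-V)$, and mixed with probability $W-U-V+UV$. So $\E[h]$ is affine in each parameter, and we may take every parameter in $\{q,p\}$. Exchanging $u$ and $v$ if necessary, take $s=p$. Then
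\[
4\,\E[h]=(4p-1-3U)V+(4q-1)U+W .
\]

For $m=1$, we get $\E[h]=p^3+q^3$ when $(\alpha_x,\beta_x)=(q,p)$, and $\E[h]=pq\le\frac14$ in the other three cases.

For $m\ge2$, we have $4p-1-3U\ge4p-1-3p^2=q(3p-1)\ge0$. So $\E[h]$ is nondecreasing in each $\beta_x$, and we may take $\beta_x=p$ for all $x$. This gives
\[
\sigma=4(p^3+q^3)-(4p-1)p^m+(3p^m+1-4q)U-\prod_{x\in G}(p+q\alpha_x).
\]

For $m=2$, the choices $(q,q)$, $(p,q)$ and $(p,p)$ for the two values $\alpha_x$ make $\sigma$ equal to
\[
2p^2q^2,\qquad q\left(\tfrac14-\tfrac32\eps+13\eps^2+2\eps^3\right),\qquad \tfrac18-2\eps+15\eps^2+8\eps^3+2\eps^4,
\]
respectively. All three are nonnegative, because $\frac14-\frac32\eps+13\eps^2$ and $\frac18-2\eps+15\eps^2$ have negative discriminants.

For $m=3$, the product is at most $p^3(1+q)^3$, so
\[
\sigma\ge4q^3+p^3(q-3q^2-q^3)+(3p^3+1-4q)U .
\]
The right side is affine in $U\in[0,p^3]$, so we check the endpoints. At $U=0$ it is at least $p^3q(1-3q+3q^2)\ge0$. At $U=p^3$ it equals $4q^3(1-p^3)+p^3(6p^2-2)$. If $p\ge0.58$, both terms are nonnegative. If $p<0.58$, the first term exceeds $0.2$ and the second is at least $-p^3/2>-0.1$. So $\sigma\ge0$ in every case.
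\end{proof}

\end{document}
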